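# Recovering a closed manifold and a drift, up to sign, from three local moments of the empirical measure of a subordinated process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the stationary jump process with generator $-(-\Delta-\nabla V\cdot\nabla)^\alpha+Z$, $0<\alpha<1$, on a closed connected Riemannian manifold of dimension $d\ge2$. All coefficients are smooth and $Z$ is divergence free. We show that the long-time mean, variance and third moment of the empirical measure, observed in an arbitrarily small open set, determine $\alpha$, the weighted manifold up to isometry, and $Z$ up to one global sign. The mean and the variance suffice if $Z$ vanishes on the observed set, or if $Z$ belongs to a certain residual set. For $\alpha=1$ the conclusion fails. The proof combines a high-frequency expansion of the moments with non-local unique continuation.

## 1 Introduction and Main Results

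The long-time fluctuations of the empirical measure of an ergodic Markov process are described by its asymptotic variance $\Sigma$. This quadratic form also underlies the results on convergence in Wasserstein distance for diffusions and subordinated processes, see [WZ, WW, W, TWZ, SW]. For a diffusion on a closed manifold of dimension at most three, for example, $T\,\mathbb E[\mathbb W_2^2(\mu_T,\mu)]$ tends to $2\sum_i\Sigma(\phi_i)/\lambda_i$, where $(\lambda_i,\phi_i)$ are the non-trivial eigenpairs of the symmetric part of the generator [W].

Schilling and Wu [SW] treat a subordinated diffusion to which a divergence-free drift $Z$ is added. Their exact rates depend only on the index $\alpha$ and the dimension. Their renormalization limit, for $(\alpha,d)=(1/2,3)$ and $Z=0$, depends only on the volume. We ask the converse question: *how much of this process can be recovered from the fluctuations of its empirical measure, if only a small part of the manifold is observed?*

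The closest earlier work concerns the fractional Calderón problem, which goes back to Ghosh, Salo and Uhlmann [GSU]. Cekić, Lin and Rüland [CLR] recover a drift in Euclidean space for $\alpha>1/2$. Feizmohammadi, Ghosh, Krupchyk and Uhlmann [FGKU] recover a closed manifold from local data for $(-\Delta)^\alpha$. Feizmohammadi, Krupchyk and Uhlmann recover the manifold together with a potential, first under a geometric condition [FKU1] and recently without one [FKU2]. For the wave equation, a manifold is recovered from correlations of a random field in [HLOS].

In the fractional problems just mentioned, one measures solutions of the equation. The variance $\Sigma$ gives only the symmetric part of the Green operator. This is the inverse of $(-L)^\alpha-Z(-L)^{-\alpha}Z$, where $L$ generates the diffusion, so the perturbation is non-local and quadratic in the unknown. Moreover, for $\alpha\le1/2$ the drift is not of lower order. To our knowledge, the joint recovery of a closed manifold and such a drift is new even if the whole Green operator is known on the observed set.

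We now describe the framework. Let $(M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho$. Let $\mu(dx)=e^{V(x)}dx$ be a probability measure with $V\in C^\infty(M)$, and put $L=\Delta+\nabla V\cdot\nabla$. Let $Z$ be a smooth vector field which is divergence free, that is, $\mu(Zf)=0$ for all $f\in C^\infty(M)$. For $\alpha\in(0,1)$ we call $(M,g,\mu,\alpha,Z)$ a *model*.

Let $(\mathcal X^\alpha_t)_{t\ge0}$ be the process generated by $\mathcal L^\alpha=-(-L)^\alpha+Z$, with initial law $\mu$ and semigroup $P^\alpha_t$. Its empirical measure and Green operator are
$$\mu_T^\alpha=\frac1T\int_0^T\delta_{\mathcal X_t^\alpha}\,dt,\qquad Gf=\int_0^\infty\big(P_t^\alpha f-\mu(f)\big)\,dt .$$
The $L^2(\mu)$-adjoints $P_t^{\alpha,*}$ and $G^*$ belong to the drift $-Z$. The mean of $\mu_T^\alpha$ is $\mu$. For real, smooth $f$ with $\mu(f)=0$, the next two moments satisfy
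$$\begin{aligned}\Sigma(f)&:=\lim_{T\to\infty}\frac T2\,\mathbb E^\mu\big[\mu_T^\alpha(f)^2\big]=\mu(f\,Gf),\\ K(f)&:=\lim_{T\to\infty}\frac{T^2}6\,\mathbb E^\mu\big[\mu_T^\alpha(f)^3\big]=\mu(f\cdot Gf\cdot G^*f).\end{aligned}\tag{1.1}$$
Indeed, the two- and three-point functions of $f(\mathcal X^\alpha_t)$ are $\mu(fP_t^\alpha f)$ and $\mu(f\cdot P_s^{\alpha,*}f\cdot P_t^\alpha f)$, and they decay exponentially in $s$ and $t$.

A *window* is a non-empty connected open set $U\subset M$. We write
$$\mathscr T(U)=\{f\in C_c^\infty(U;\mathbb R):\mu(f)=0\}.$$
Two models, indexed by $j=1,2$, have a *common window* $U$ if a window of $M_1$ has been identified with a window of $M_2$ by a diffeomorphism. We do not assume that the metrics, the drifts or the indices agree. The models are *equivalent over* $U$ if $\alpha_1=\alpha_2$ and there is an isometry $\Phi:M_1\to M_2$ such that
$$\Phi|_U=\mathrm{id},\qquad\Phi_*\mu_1=\mu_2,\qquad\Phi_*Z_1\in\{Z_2,-Z_2\}.$$
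The sign cannot be determined, since changing it reverses time and preserves the law of $\mu_T^\alpha$.

**Theorem 1.1 (Three moments).** *Let two models have a common window $U$, and let $\mu_1=\mu_2$ on $U$. If $\Sigma_1=\Sigma_2$ and $K_1=K_2$ on $\mathscr T(U)$, then the models are equivalent over $U$.*

The sign is global. If $Z$ consists of several vortices with disjoint supports, all far from $U$, their relative orientations are determined.

**Theorem 1.2 (Two moments).** *Given $(M_1,g_1,\mu_1)$, there is a residual subset $\mathscr R$ of the Fréchet space of smooth divergence-free fields on $M_1$ such that the assumption $K_1=K_2$ can be dropped from Theorem 1.1 in each of the following cases:*

*(a) $Z_1$ vanishes on a non-empty open subset of $U$;*

*(b) $U=M_1$;*

*(c) $Z_1\in\mathscr R$.*

The set $\mathscr R$ does not depend on $\alpha_1$ or $U$, and the second model is arbitrary. We do not know whether the third moment can be dropped for every drift and every window. The restriction $d\ge2$ is needed in Theorem 1.2. On $\mathbb R/2\pi\mathbb Z$ with uniform $\mu$ and $Z=\partial_x$, the form $\Sigma$ has the Fourier multiplier $(|k|^{2\alpha}+|k|^{2-2\alpha})^{-1}$, which is the same for $\alpha$ and $1-\alpha$.

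Subordination is also needed.

**Theorem 1.3 (Failure for diffusions).** *Let $\alpha=1$ and $Z=0$. For every $(M,g,\mu)$ as above and every window $U$ which is not dense, there is a pair $(g',\mu')$, equal to $(g,\mu)$ on $U$, which has the same $\Sigma$ and $K$ on $\mathscr T(U)$, while $(M,g')$ is not isometric to $(M,g)$.*

**Notation.** We put
$$\beta=2\alpha,\quad A=(-L)^\alpha,\quad Q=A-Z,\quad S=\tfrac12(G+G^*),\quad N=\tfrac12(G-G^*).$$
The operator $A^{-1}$ acts on functions of mean zero. We write $\langle u,v\rangle=\mu(u\bar v)$, $\Lambda=(1-L)^{1/2}$ and $\|u\|_s=\|\Lambda^su\|_{L^2(\mu)}$. For any smooth complex $f$ we set $\Sigma(f)=\operatorname{Re}\langle Gf,f\rangle=\Sigma(\operatorname{Re}f)+\Sigma(\operatorname{Im}f)$. The orthogonal projection onto $\ker(L+\lambda)$ is $\pi_\lambda$. The symbol $\lesssim$ means inequality up to a constant factor. A family of numbers or functions indexed by $k\ge1$ is *negligible* if it is $O(k^{-m})$ for every $m$, together with all derivatives.

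## 2 A high-frequency expansion

By Seeley's theorem [Se], $A$ is a classical pseudodifferential operator of order $\beta$ with principal symbol $|\xi|^\beta$, and its full symbol depends only locally on the coefficients of $L$. Likewise, $\Lambda^s$ is classical of order $s$.

**Lemma 2.1.** *The operator $G$ preserves $C^\infty(M)$, and $GQf=QGf=f-\mu(f)$. For every $s\in\mathbb R$ we have $\|Gf\|_{s+\beta}\lesssim\|f\|_s$. Moreover,*
$$\Sigma(f)=\|A^{1/2}Gf\|_0^2,\qquad\Sigma(Ah)+\Sigma(Zh)=\langle Ah,h\rangle,\tag{2.1}$$
*and $S^{-1}=A-ZA^{-1}Z$ on smooth functions of mean zero.*

For eigenfunctions $h$, the second identity in (2.1) is [SW, Lemma 4.2].

*Proof.* For $\epsilon>0$ the operator $Q_\epsilon=Q-\epsilon L$ is elliptic. By the Lax–Milgram lemma and elliptic regularity, it is a bijection of the smooth functions of mean zero. Let $Q_\epsilon w=f$. Since $Z$ is antisymmetric, $\|w\|_\alpha\lesssim\|f\|_{-\alpha}$. For $s\ge0$ the commutator $[\Lambda^s,Z]$ has order $s$, so
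$$\|w\|_{s+\alpha}^2\lesssim\operatorname{Re}\langle Q_\epsilon\Lambda^sw,\Lambda^sw\rangle=\operatorname{Re}\langle\Lambda^sf+[\Lambda^s,Z]w,\Lambda^sw\rangle\lesssim\|f\|_{s-\alpha}\|w\|_{s+\alpha}+\|w\|_s^2 .$$
Interpolating $\|w\|_s$ between $\|w\|_0$ and $\|w\|_{s+\alpha}$ gives $\|w\|_{s+\alpha}\lesssim\|f\|_{s-\alpha}$, uniformly in $\epsilon$. Letting $\epsilon\to0$, we obtain a smooth solution of $Qw=f$ with the same bounds.

The same argument shows that $1+Q$ maps $C^\infty(M)$ onto itself. By the positive maximum principle, the closure of $-Q$ therefore generates a Feller semigroup. This semigroup decays exponentially in $L^2(\mu)$ on functions of mean zero, by the spectral gap of $A$, and $w=Gf$. This proves the bound on $G$ for $s\ge-\alpha$. Duality with $G^*$ gives it for the remaining $s$.

We have $\Sigma(f)=\operatorname{Re}\langle Gf,QGf\rangle=\langle AGf,Gf\rangle$. Since $\Sigma$ is the same for $Z$ and $-Z$, this yields $\Sigma(Ah\mp Zh)=\langle Ah,h\rangle$, and the parallelogram law completes (2.1). Finally $S=G^*AG$, so $S^{-1}=QA^{-1}Q^*=A-ZA^{-1}Z$. ∎

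A *phase* on an open set $O$ is a real $\varphi\in C^\infty(O)$ without critical points. A *packet* is a family $a_ke^{ik\varphi}$, $k\ge1$, where $(a_k)$ is bounded in $C_c^\infty(O)$; in particular, the supports lie in one compact set. Integration by parts shows that $\|a_ke^{ik\varphi}\|_s\lesssim k^s$ for all real $s$, and that smoothing operators map packets to negligible families. In particular, after a negligible correction, the real and imaginary parts of a packet lie in $\mathscr T(O)$. We make this correction without further mention.

We use the following standard expansion [Tay, Chapter VIII, §7]. If $\Psi$ is classical of order $m$ with principal symbol $b$, then
$$\Psi(a_ke^{ik\varphi})=k^mb(x,d\varphi)\,a_ke^{ik\varphi}+k^{m-1}\cdot\text{packet}+\text{negligible}.\tag{2.2}$$

Call $\varphi$ *transversal* if $Z\varphi$ has no zero in $O$, and *invariant* if $Z\varphi=0$ on $O$. Put
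$$\sigma_k=k^\beta|d\varphi|^\beta-ikZ\varphi,\qquad(n,\delta)=\begin{cases}(\max\{\beta,1\},\,1),&\varphi\text{ transversal},\\(\beta,\,\min\{\beta,1\}),&\varphi\text{ invariant}.\end{cases}$$

**Lemma 2.2.** *Let $\varphi$ be transversal or invariant, $\chi\in C_c^\infty(O;\mathbb R)$ and $h_k=\chi e^{ik\varphi}$.*

*(a) For every $s\in\mathbb R$ we have $\|Gh_k-\sigma_k^{-1}h_k\|_s\lesssim k^{s-n-\delta}$, and*
$$\Sigma(h_k)=\int\chi^2\,\frac{k^\beta|d\varphi|^\beta}{|\sigma_k|^2}\,d\mu+O(k^{\beta-2n-\delta}).\tag{2.3}$$

*(b) Suppose two models have the same $\alpha$, and the same $g,\mu,Z$ on $O$. Then for every $m$ there are $w_k\in C_c^\infty(O)$ with $\|G_jh_k-w_k\|_0\lesssim k^{-m}$ for $j=1,2$.*

*The same statements hold for $G^*$, with $\bar\sigma_k$ in place of $\sigma_k$.*

*Proof.* The functions $k^n/\sigma_k$ are locally bounded in $O$, together with all derivatives. By (2.2), every packet $u_k$ satisfies
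$$Q(\sigma_k^{-1}u_k)=u_k+k^{-\delta}\cdot\text{packet}+\text{negligible}.$$
Iterating this $r$ times, we obtain
$$w_k=\sigma_k^{-1}h_k+k^{-n-\delta}\cdot\text{packet},\qquad Qw_k=h_k+k^{-r\delta}\cdot\text{packet}+\text{negligible}.$$
Lemma 2.1 gives $\|Gh_k-w_k\|_s\lesssim k^{s-r\delta}$. For large $r$ this proves the first claim, and (2.3) follows from (2.1) and (2.2).

In (b), the operator $Q_1-Q_2$ has a smooth kernel on $O\times O$, and each $Q_j$ has a smooth kernel off the diagonal. Hence the same $w_k$ serves both models. ∎

**Proposition 2.3.** *Let two models have a common window $U$, with $\mu_1=\mu_2$ on $U$ and $\Sigma_1=\Sigma_2$ on $\mathscr T(U)$. Then $\alpha_1=\alpha_2$, $g_1=g_2$ on $U$, and $Z_1(x)=\pm Z_2(x)$ for each $x\in U$.*

*Proof.* Consider the coordinate balls $O\subset U$ on which each $Z_j$ either vanishes identically or has no zero. Their union is dense in $U$, so by continuity it suffices to work on one of them.

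Let $x\in O$, and let $\xi\in T_x^*M\setminus\{0\}$ satisfy $\xi(Z_j)\ne0$ whenever $Z_j(x)\neq0$. Near $x$, a phase with $d\varphi(x)=\xi$ is transversal or invariant for each model. By (2.3),
$$k^{\theta_j}\Sigma_j(\chi e^{ik\varphi})\to\int\frac{\chi^2}{q_j(\cdot,d\varphi)}\,d\mu ,$$
where $\theta_j$ is the degree of homogeneity of $q_j$, and
$$q(x,\xi)=\begin{cases}|\xi|^\beta,&\beta>1\text{ or }Z=0&\text{(type 1)},\\|\xi|+\xi(Z)^2/|\xi|,&\beta=1,\ Z\ne0&\text{(type 2)},\\\xi(Z)^2/|\xi|^\beta,&\beta<1,\ Z\neq0&\text{(type 3)}.\end{cases}$$
Hence $\theta_1=\theta_2$ and $q_1=q_2$, first for the covectors considered and then, by continuity, for all $\xi\ne0$.

Since $d\ge2$, type 3 has zeros, and the other types have none. For type 1 the function $q^{2/\theta}$ is a polynomial in $\xi$. For type 2 it is not, because the irreducible real polynomial $|\xi|^2$ does not divide $\xi(Z)^4$. Thus both models have the same type, and $\beta_1=\beta_2$.

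**Case 1: type 1.** Here $g_1=g_2$, and so $L_1=L_2$, on $O$. If $\beta\le1$, both drifts vanish on $O$. Let $\beta>1$ and $h_k=\chi e^{ik\varphi}$. Up to negligible terms, $A_1h_k$ and $A_2h_k$ equal $k^\beta$ times one and the same packet. By (2.1), $\Sigma_1(Z_1h_k)-\Sigma_2(Z_2h_k)$ is negligible. Since $Z_jh_k=ik(Z_j\varphi)h_k+\text{packet}$, Lemma 2.2 gives
$$k^{\beta-2}\Sigma_j(Z_jh_k)\to\int\chi^2(Z_j\varphi)^2|d\varphi|^{-\beta}\,d\mu .$$
Therefore $\xi(Z_1)^2=\xi(Z_2)^2$ for all $\xi$.

**Case 2: type 2.** The reduced denominator of the rational function $q_j^2$ is $|\xi|_j^2$. Hence $|\xi|_2=c|\xi|_1$ for some $c=c(x)>0$, and
$$c|\xi|_1^2+c\,\xi(Z_1)^2=c^2|\xi|_1^2+\xi(Z_2)^2 .$$
Minimizing both sides over $|\xi|_1=1$ gives $c=1$, and the claim follows.

**Case 3: type 3.** The zero sets of $q_1$ and $q_2$ agree, so $Z_2=cZ_1$ and $|\xi|_2^\beta=c^2|\xi|_1^\beta$ for a function $c$. By the flow-box theorem there is, near each point, a phase which is invariant for both fields. For this phase (2.3) yields $|d\varphi|_1=|d\varphi|_2$. Thus $c^2=1$. ∎

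## 3 From the window to the manifold

The next lemma is a version of the moment argument of [FGKU].

**Lemma 3.1.** *Let $L_1=L_2=L$ on a common open set $O$, let $\gamma\in(0,1)$, and let $w_j\in C^\infty(M_j)$ agree on $O$. On $O$ define*
$$H=(-L_1)^\gamma w_1-(-L_2)^\gamma w_2,\qquad\phi_t=e^{tL_1}w_1-e^{tL_2}w_2 .$$

*(a) On every compact subset of $O$ there is a constant $C$ with $|L^mH|\le C^{m+1}(2m)!$ for all $m\ge0$.*

*(b) If $D$ is a differential operator and $DL^mH=0$ on $O$ for all $m\ge0$, then $D\phi_t=0$ on $O$ for all $t>0$.*

*(c) If $(L+\kappa)H=0$ on $O$ for some $\kappa\in\mathbb R$, then $H=0$ and $\pi_{1,\lambda}w_1=\pi_{2,\lambda}w_2$ on $O$ for all $\lambda>0$.*

*Parts (a) and (c) remain true if $w_1-w_2$ is only constant on $O$.*

*Proof.* The diffusions generated by $L_1$ and $L_2$ have the same law until they leave $O$. The Gaussian bound on the exit time gives $|\phi_t|\lesssim e^{-c/t}$ for $t>0$, locally uniformly in $O$. The same applies to $\partial_t^m\phi_t=L^m\phi_t$, which corresponds to the functions $L_j^mw_j$. By interior elliptic estimates it applies to all spatial derivatives.

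We use the formula $(-L)^\gamma w=\Gamma(-\gamma)^{-1}\int_0^\infty(e^{tL}w-w)t^{-1-\gamma}dt$, integrate by parts $m$ times, and substitute $s=1/t$. This gives
$$L^mH=\frac{\Gamma(m+1+\gamma)}{\Gamma(-\gamma)\Gamma(1+\gamma)}\int_0^\infty\phi_{1/s}\,s^{m+\gamma-1}\,ds,$$
and (a) follows.

In (b), the function $s\mapsto s^{\gamma-1}D\phi_{1/s}(x)$ on $(0,\infty)$ is integrable, decays exponentially, and has vanishing moments. Its Fourier transform is analytic in a strip and vanishes to infinite order at $0$. So the function is zero.

For (c), take $D=L+\kappa$ in (b). Then $\partial_t\phi_t=-\kappa\phi_t$ and $\phi_0=0$, so $\phi_t=0$ and $H=0$. The coefficients of the Dirichlet series $\phi_t=\sum_\lambda e^{-\lambda t}(\pi_{1,\lambda}w_1-\pi_{2,\lambda}w_2)$ vanish as well. For the last sentence, subtract the constant from $w_1$. ∎

A non-zero eigenfunction of $L$ cannot vanish on a non-empty open set. Taking $M_1=M_2$ and $w_2=0$ in (c), we therefore obtain, for smooth $w$ and non-empty open $O$,
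$$w\text{ constant on }O\ \text{ and }\ Aw=0\text{ on }O\quad\Longrightarrow\quad w\text{ constant on }M.\tag{3.1}$$

The next lemma links the signs of the drift in different regions. Its first two steps adapt the standard Noetherian and Ore arguments for rings of differential operators to smooth coefficients.

**Lemma 3.2.** *Let $O,O'\subset M$ be disjoint non-empty open sets. Let $Y,Y'$ be smooth divergence-free fields which have no zero in $O$ and $O'$, respectively. Then $YA^{-1}Y'h\not\equiv0$ on $O$ for some $h\in C_c^\infty(O')$.*

*Proof.* Suppose not. We may shrink both sets, and we assume that they lie in charts.

**Step 1:** *After shrinking $O$, there is an $r$ such that every $YL^m$ has the form $\sum_{l\le r}B_{m,l}YL^l$ on $O$, with differential operators $B_{m,l}$.*

Order the multi-indices by degree and then lexicographically. For a non-empty open $O_1\subset O$, let $I(O_1,r)$ be the left ideal generated by $Y,YL,\dots,YL^r$ in the ring of differential operators with smooth coefficients on $O_1$. Let $E(O_1,r)$ be the set of multi-indices $\nu$ for which this ideal contains an operator of the form $\partial^\nu+\text{smaller terms}$.

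This set is stable under adding multi-indices, and it grows when $O_1$ shrinks or $r$ increases. By Dickson's lemma, increasing chains of such sets are eventually constant. Hence we can choose $(O_1,r)$ so that $E=E(O_1,r)$ is maximal.

Fix $m$. Eliminating terms in decreasing order, we see that $YL^m$ is congruent modulo $I(O_1,r)$ to an operator $B$ containing no $\partial^\nu$ with $\nu\in E$. Suppose $B\neq0$, and let $\nu$ be the largest index whose coefficient is not identically zero. Divide by this coefficient on an open set $O_2\subset O_1$ where it has no zero. This shows $\nu\in E(O_2,\max\{m,r\})\setminus E$, contradicting maximality. So $B=0$.

**Step 2:** *After shrinking $O'$, there are differential operators $D\ne0$ and $D_0,\dots,D_r$ on $O'$ with $DL^l=D_lY'$ for $l\le r$.*

Choose coordinates in which $Y'=\partial_1$, and write $D=\sum_{|\nu|\le p}c_\nu\partial^\nu$. We need all terms of $DL^l$ which do not contain $\partial_1$ to vanish. At each point this is a homogeneous linear system for the values $c_\nu(y)$, with $\binom{p+d}{d}$ unknowns and $O(p^{d-1})$ equations. For large $p$ its kernel is non-trivial. On an open set where the rank is constant, we can choose a smooth non-zero solution.

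**Step 3:** *The contradiction.* Taking formal adjoints gives $L^lD^*=-Y'D_l^*$. For $h\in C_c^\infty(O')$, the function $D^*h$ thus has mean zero. Put $w=A^{-1}D^*h$. On $O$ we have
$$YL^lw=-YA^{-1}Y'D_l^*h=0,\qquad l\le r.$$
By Step 1, $YL^mw=0$ on $O$ for all $m$. Apply Lemma 3.1(b) with $w_1=D^*h$, $w_2=0$ and $\gamma=1-\alpha$, so that $H=-Lw$. We get $Ye^{tL}D^*h=0$ on $O$. Hence the heat kernel of $L$ satisfies
$$Y_xD_y\,p_t(x,y)=0,\qquad x\in O,\ y\in O',\ t>0.$$

Off the cut locus, $t^{d/2}e^{\rho(x,y)^2/4t}p_t(x,y)$ converges as $t\to0$ to a positive function, locally uniformly with all spatial derivatives [Lu]. Let $b$ be the principal symbol of $D$. The leading power of $1/t$ in the last display gives
$$Y_x\rho^2(x,y)\cdot b\big(y,d_y\rho^2(x,y)\big)=0$$
for all such pairs $(x,y)$.

Choose $y_0\in O'$ with $b(y_0,\cdot)\not\equiv0$. The cut locus of $y_0$ is closed and nowhere dense, and off it the map $x\mapsto\nabla_y\rho^2(x,y_0)=-2\exp_{y_0}^{-1}x$ is open. So the second factor is non-zero at some pair $(x_0,y_0)$ off the cut locus with $x_0\in O$. The map $y\mapsto\exp_{x_0}^{-1}y$ is open near $y_0$, so a small change of $y_0$ makes the first factor non-zero too. This is a contradiction. ∎

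**Lemma 3.3.** *If two models differ only in their drifts and $\Sigma_1=\Sigma_2$ on $\mathscr T(M)$, then $Z_1=Z_2$ or $Z_1=-Z_2$.*

*Proof.* By Proposition 2.3, the open sets $O_\pm=\{Z_1\pm Z_2\ne0\}$ are disjoint, and $Z_1=Z_2\neq0$ on $O_+$. Lemma 2.1 gives $Z_1A^{-1}Z_1=Z_2A^{-1}Z_2$. Hence $(Z_1-Z_2)A^{-1}Z_1h=0$ for all $h\in C_c^\infty(O_+)$. By Lemma 3.2, one of the sets $O_\pm$ is empty. ∎

Case (i) below is the counterpart, for a drift, of the theorem of [FKU2] for a potential. We claim no priority for the passage from solutions to spectral data in the latter setting.

**Proposition 3.4.** *Let two models have the same $\alpha$, and the same $g,\mu,Z$ on a common window $O$. Assume that either*

*(i) $G_1f-G_2f$ is constant on $O$ for every $f\in\mathscr T(O)$, or*

*(ii) $Z=0$ on $O$, and $\Sigma_1=\Sigma_2$ on $\mathscr T(O)$.*

*Then the models are equivalent over $O$.*

*Proof.* Put $R_j=G_j$ in case (i) and $R_j=S_j$ in case (ii). In both cases $R_1f-R_2f$ is constant on $O$ for $f\in\mathscr T(O)$; in case (ii) this follows by polarization. Moreover, for smooth $f$ of mean zero on $M_j$,
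$$A_jR_jf=f+ZR_jf,\qquad A_jR_j^*f=f-ZR_j^*f\qquad\text{on }O.\tag{3.2}$$

**Step 1: The spectral data.** Let $f\in\mathscr T(O)$ and $\lambda>0$. By (3.2), $A_1R_1f=A_2R_2f$ on $O$. As in [FKU1], Lemma 3.1(c) gives $\pi_{1,\lambda}R_1f=\pi_{2,\lambda}R_2f$ on $O$.

Now fix $h\in C_c^\infty(O)$ and put $w_j=R_j^*\pi_{j,\lambda}h$. The number $\langle w_j,f\rangle=\langle h,\pi_{j,\lambda}R_jf\rangle$ does not depend on $j$. Thus $w_1-w_2$ is constant on $O$, and (3.2) gives
$$H:=A_1w_1-A_2w_2=\pi_{1,\lambda}h-\pi_{2,\lambda}h\qquad\text{on }O.$$
The right-hand side is annihilated by $L+\lambda$. A second application of Lemma 3.1(c) yields $H=0$, that is,
$$\pi_{1,\lambda}h=\pi_{2,\lambda}h\quad\text{on }O,\qquad h\in C_c^\infty(O).\tag{3.3}$$
This also holds for $\lambda=0$, because $\pi_{j,0}h=\mu(h)$.

**Step 2: The weighted manifold.** We use the boundary control method [BK], in the algebraic form of [BD]. Since no eigenfunction vanishes on $O$, the functions $\pi_{j,\lambda}h$, $h\in C_c^\infty(O)$, fill the eigenspace. By (3.3), $\|\pi_{j,\lambda}h\|_0^2=\langle\pi_{j,\lambda}h,h\rangle$ does not depend on $j$. Hence $J\pi_{1,\lambda}h:=\pi_{2,\lambda}h$ defines a unitary operator $J:L^2(\mu_1)\to L^2(\mu_2)$ with
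$$JL_1=L_2J,\qquad J1=1,\qquad Jh=h\quad\text{for }h\in C_c^\infty(O).$$

Finite propagation speed and Tataru's unique continuation theorem [Tat] give the following approximate controllability, see [KKL, HLOS]. For a ball $B$ and $t>0$, the functions $\cos(s\sqrt{-L})h$, with $|s|<t$ and $h\in C_c^\infty(B)$, span a dense subspace of $L^2(\{\rho(\cdot,B)<t\})$.

Apply this to small balls centred at $y\in O$. It follows that $J$ maps $L^2(\{\rho_1(y,\cdot)<t\})$ onto $L^2(\{\rho_2(y,\cdot)<t\})$ for all $t>0$. Being unitary, $J$ intertwines the projections onto these spaces. Integrating over $t$, we see that it intertwines multiplication by $\rho_1(y,\cdot)$ with multiplication by $\rho_2(y,\cdot)$.

The functions $\rho_j(y,\cdot)$, $y\in O$, separate the points of $M_j$, since $x=\exp_y(-\frac12\nabla_y\rho_j^2(x,y))$ for almost every $y$. By the Stone–Weierstrass theorem they generate $C(M_j)$ as a unital algebra. Conjugation by $J$ is therefore an isomorphism from $C(M_1)$ onto $C(M_2)$, and so it is induced by a homeomorphism $\Phi:M_1\to M_2$.

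Since $J1=1$, we have $J^{-1}u=u\circ\Phi$ for $u\in C(M_2)$. Thus $\Phi_*\mu_1=\mu_2$ and $\Phi|_O=\mathrm{id}$. Also, $J$ identifies the spaces $\bigcap_m\mathscr D(L_j^m)=C^\infty(M_j)$. So $\Phi$ is a diffeomorphism intertwining $L_1$ and $L_2$, and hence an isometry.

**Step 3: The drift.** Identify the two weighted manifolds by $\Phi$. For $f\in\mathscr T(O)$, (3.1) and (3.2) show that $R_1f-R_2f$ is constant on $M$. It has mean zero, so it vanishes.

In case (i), put $Y=Z_1-Z_2$, which vanishes on $O$. Then $YG_1f=0$ for all $f\in\mathscr T(O)$. For $\psi\in C^\infty(M)$, the function $w=G_1^*Y\psi$ is therefore orthogonal to $\mathscr T(O)$, and so it is constant on $O$. Moreover $Aw=Y\psi-Z_1w=0$ on $O$. By (3.1), $w$ is constant, so $Y\psi=(A+Z_1)w=0$. Thus $Y=0$.

In case (ii), let $\psi\in\mathscr T(M)$ and $w=(S_1-S_2)\psi$. By symmetry of the $S_j$, the function $w$ is orthogonal to $\mathscr T(O)$. By (3.2), $Aw=0$ on $O$. So $w=0$ by (3.1), and Lemma 3.3 finishes the proof. ∎

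## 4 The third moment – proof of Theorem 1.1

The variance determines $Sf$ on the window, up to a constant. We recover $Nf$ by evaluating the third moment on $f$ and two conjugate packets.

**Lemma 4.1.** *Let two models have the same $\alpha$, and the same $g,\mu,Z$ on a common window $O$ in which $Z$ has no zero. If $\Sigma_1=\Sigma_2$ and $K_1=K_2$ on $\mathscr T(O)$, then $G_1f-G_2f$ is constant on $O$ for every $f\in\mathscr T(O)$.*

*Proof.* Fix $f$. On $O$, the function $S_1f-S_2f$ is a constant $c$. With $F=N_1f-N_2f$ we have
$$G_1f-G_2f=c+F,\qquad G_1^*f-G_2^*f=c-F.$$
We must show that $dF=0$. Let $\varphi$ be a transversal phase on an open set $O'\Subset O$, and let $h=\chi e^{ik\varphi}$ with $0\ne\chi\in C_c^\infty(O';\mathbb R)$.

**Step 1: A commutator identity.** Polarize the cubic form $K$ in (1.1), extend it complex-linearly, and evaluate it at $(f,h,\bar h)$. Up to a numerical factor the result is
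$$\operatorname{Re}\big[\langle f\,Gh,G^*h\rangle+\langle Gf\cdot G^*h,h\rangle+\langle G^*f\cdot Gh,h\rangle\big].$$
Subtract these expressions for the two models. By Lemma 2.2(b), we may replace $G_2h$ and $G_2^*h$ by $w:=G_1h$ and $w^*:=G_1^*h$ at a negligible cost. We drop the index $1$, and extend $F|_{O'}$ to a smooth real function on $M_1$. We find that
$$2c\,\Sigma(h)+\operatorname{Re}\big[\langle Fh,w^*\rangle-\langle Fw,h\rangle\big]$$
is negligible. Up to negligible terms $h=Qw=Q^*w^*$, so the bracket equals $\langle[F,Q]w,w^*\rangle$. Hence
$$2c\,\Sigma(h)+\operatorname{Re}\langle(ZF)w,w^*\rangle+\operatorname{Re}\langle[F,A]w,w^*\rangle\quad\text{is negligible.}\tag{4.1}$$

**Step 2: Expansion.** Put
$$a=|d\varphi|^\beta,\qquad z=Z\varphi,\qquad b=\beta|d\varphi|^{\beta-2}g(\nabla\varphi,\nabla F),\qquad n=\max\{\beta,1\}.$$
The commutator $[F,A]$ is classical of order $\beta-1$, and its principal symbol at $d\varphi$ is $ib$. By (2.2) and Lemma 2.2(a),
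$$\begin{aligned}\langle(ZF)w,w^*\rangle&=\int\chi^2\,\frac{ZF}{\sigma_k^2}\,d\mu+O(k^{-1-2n}),\\\langle[F,A]w,w^*\rangle&=\int\chi^2\,\frac{ik^{\beta-1}b}{\sigma_k^2}\,d\mu+O(k^{\beta-2-2n}).\end{aligned}$$
If $ZF=0$ on $O'$, the first expression is negligible, by Lemma 2.2(b). Since $\sigma_k=k^\beta a-ikz$, (4.1) becomes
$$2c\,\Sigma(h)+\int\chi^2\,\frac{(k^{2\beta}a^2-k^2z^2)ZF-2k^{2\beta}abz}{(k^{2\beta}a^2+k^2z^2)^2}\,d\mu=O(k^{\beta-2-2n})+O(k^{-1-2n}),\tag{4.2}$$
and the last term is absent if $ZF=0$ on $O'$.

By (2.3), $\Sigma(h)$ has exact order $k^{\beta-2n}$. All other terms in (4.2) are $O(k^{-2n})$. Therefore $c=0$.

**Case 1: $\beta\ge1$.** Multiply (4.2) by $k^{2\beta}$ and let $k\to\infty$. As $\chi$ is arbitrary,
$$\big(a^2-\mathbf 1_{\{\beta=1\}}z^2\big)ZF=2abz .$$
At each point of $O$ this holds for every covector $\xi=d\varphi$ with $\xi(Z)\neq0$, and by continuity for every $\xi\ne0$. Choosing $\xi(Z)=0$ gives $ZF=0$. Then $b=0$ whenever $\xi(Z)\ne0$, and so $dF=0$.

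**Case 2: $\beta<1$.** Multiplying (4.2) by $k^2$ and letting $k\to\infty$ gives $\int\chi^2z^{-2}ZF\,d\mu=0$. Hence $ZF=0$ on $O$, and the last term of (4.2) is absent. Now multiply by $k^{4-2\beta}$. The error becomes $O(k^{-\beta})$, and we obtain $\int\chi^2abz^{-3}\,d\mu=0$. Again $b=0$ whenever $\xi(Z)\neq0$, so $dF=0$. ∎

*Proof of Theorem 1.1.* By Proposition 2.3, $\alpha_1=\alpha_2$, and on $U$ we have $g_1=g_2$ and $Z_1=\pm Z_2$ pointwise. If $Z_1$ vanishes on $U$, we apply Proposition 3.4(ii).

Otherwise, choose a ball $O\subset U$ in which $Z_1$ has no zero. The sign is constant on $O$. Replacing $Z_2$ by $-Z_2$ changes neither $\Sigma_2$ nor $K_2$, so we may assume $Z_1=Z_2$ on $O$. Lemma 4.1 and Proposition 3.4(i) show that the models are equivalent over $O$, by an isometry $\Phi$.

Finally, $\Phi|_U$ and the inclusion $U\to M_2$ are local isometries of the connected manifold $(U,g_1)$ which agree on $O$. Hence they agree on $U$. ∎

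## 5 The variance – proof of Theorem 1.2

Fix $(M,g,\mu)$. Call $F\in C^\infty(O)$ *$L$-analytic* if on each compact subset of $O$ there is a constant $C$ with $|L^mF|\le C^{m+1}(2m)!$ for all $m\ge0$.

**Lemma 5.1.** *There is a residual set $\mathscr R$ of smooth divergence-free fields with the following property. If $Z\in\mathscr R$, and the real functions $F$ and $ZF$ are both $L$-analytic on a window $O$, then $F$ is constant on $O$.*

*Proof.* Consider the balls $B$ with rational radius and centre $x_B$ in a fixed countable dense set. For $l\in\mathbb N$ put
$$\mathscr K(B,l)=\Big\{F\in C^\infty(B;\mathbb R):\ \sup_B|L^mF|\le l^{m+1}(2m)!\ \text{ for all }m\ge0\Big\}.$$
By interior elliptic estimates, this set is compact in $C^\infty(B)$. Let $\mathscr E(B,l)$ be the set of divergence-free fields $Z$ for which there is an $F$ with
$$F\in\mathscr K(B,l),\qquad ZF\in\mathscr K(B,l),\qquad|\nabla F(x_B)|\ge1/l .$$
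By compactness, $\mathscr E(B,l)$ is closed. The complement $\mathscr R$ of the union of these sets has the required property. It remains to show that each $\mathscr E(B,l)$ has empty interior.

Suppose that $Z$ is an interior point. Then there is an $r$ such that $Z+Y\in\mathscr E(B,l)$ for all smooth divergence-free $Y$ which are small in $C^r$. Choose coordinates centred at $x_B$ in which $\mu$ is Lebesgue measure. Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$ and, with indices modulo $d$, put
$$\psi_i=\frac{\chi\,x_{i+1}^{r+2}}{r+2},\qquad Y=\sum_{i=1}^d\big((\partial_{i+1}\psi_i)\partial_i-(\partial_i\psi_i)\partial_{i+1}\big).$$
This field is divergence free, and it equals $\sum_ix_{i+1}^{r+1}\partial_i$ near $0$. The fields $Y_\epsilon$ with components $\epsilon^{r+1/2}Y^i(x/\epsilon)$ tend to $0$ in $C^r$.

For small $\epsilon$, let $F_\epsilon$ be a function witnessing $Z+Y_\epsilon\in\mathscr E(B,l)$. Both $(Z+Y_\epsilon)F_\epsilon$ and $ZF_\epsilon$ are bounded in $C^\infty(B)$, and hence so is $Y_\epsilon F_\epsilon$. But
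$$\partial_{i+1}^{r+1}(Y_\epsilon F_\epsilon)(0)=\epsilon^{-1/2}(r+1)!\,\partial_iF_\epsilon(0),\qquad i=1,\dots,d.$$
This forces $\nabla F_\epsilon(x_B)\to0$, a contradiction. ∎

*Proof of Theorem 1.2.* Proposition 2.3 applies in all three cases. As in the proof of Theorem 1.1, equivalence over a smaller window implies equivalence over $U$. Case (a) therefore follows from Proposition 3.4(ii). In case (b), $U$ is open and compact in $M_2$, so $M_1=M_2$, and Lemma 3.3 applies.

In case (c), take $\mathscr R$ from Lemma 5.1. In view of (a), and after changing the sign of $Z_2$ if necessary, we may assume that $Z_1=Z_2$ on a ball $O\subset U$. For $f\in\mathscr T(O)$ put $u_j=S_jf$ and $v_j=N_jf$. Adding and subtracting the equations $Q_jG_jf=f=Q_j^*G_j^*f$ gives
$$A_ju_j=f+Z_jv_j,\qquad A_jv_j=Z_ju_j .$$
On $O$ the function $u_1-u_2$ is constant, so $Z_1u_1=Z_2u_2$ there. The function $F=v_1-v_2$ satisfies, on $O$,
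$$Z_1F=A_1u_1-A_2u_2,\qquad-LF=(-L_1)^{1-\alpha}Z_1u_1-(-L_2)^{1-\alpha}Z_2u_2 .$$
By Lemma 3.1(a), with $\gamma=\alpha$ and $\gamma=1-\alpha$, both $Z_1F$ and $LF$ are $L$-analytic. Hence so is $F$, and Lemma 5.1 shows that $F$ is constant. Thus $G_1f-G_2f=u_1-u_2+F$ is constant on $O$, and Proposition 3.4(i) applies. ∎

## 6 The diffusion case – proof of Theorem 1.3

*Proof of Theorem 1.3.* Let $\psi\in C_c^\infty(M\setminus\overline U)$ be such that $\vartheta:=1+L\psi>0$. Put $g'=\vartheta g$ and $\mu'=\vartheta\mu$. Then $\mu'$ is a probability measure, and $(g',\mu')=(g,\mu)$ on $U$. The Dirichlet form is unchanged, so $L'=\vartheta^{-1}L$. For $f\in\mathscr T(U)$,
$$-L'Gf=f/\vartheta=f,\qquad\mu'(Gf)=\mu(\psi\,LGf)=-\mu(\psi f)=0 .$$
Hence $G'f=Gf$. Both Green operators are symmetric, so (1.1) gives $\Sigma'=\Sigma$ and $K'=K$ on $\mathscr T(U)$.

In normal coordinates at a point $x_0\notin\overline U$, choose $\psi(x)=\epsilon^3\psi_0(x/\epsilon)$, where $\psi_0\in C_c^\infty(\mathbb R^d)$ satisfies $\Delta_{\mathbb R^d}^2\psi_0(0)=1$. Then $\vartheta=1+O(\epsilon)$, $|\nabla\vartheta|=O(1)$ and $\Delta\vartheta(x_0)=\epsilon^{-1}+O(1)$. The scalar curvature of $g'$ at $x_0$ is therefore $-(d-1)\epsilon^{-1}+O(1)$. For small $\epsilon$, the manifold $(M,g')$ is not isometric to $(M,g)$. ∎

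## References

[BD] M. I. Belishev, M. N. Demchenko, Elements of noncommutative geometry in inverse problems on manifolds. *J. Geom. Phys.* 78 (2014).

[BK] M. I. Belishev, Y. V. Kurylev, To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Comm. Partial Differential Equations* 17 (1992).

[CLR] M. Cekić, Y.-H. Lin, A. Rüland, The Calderón problem for the fractional Schrödinger equation with drift. *Calc. Var. Partial Differential Equations* 59 (2020).

[FGKU] A. Feizmohammadi, T. Ghosh, K. Krupchyk, G. Uhlmann, Fractional anisotropic Calderón problem on closed Riemannian manifolds. arXiv:2112.03480.

[FKU1] A. Feizmohammadi, K. Krupchyk, G. Uhlmann, Calderón problem for fractional Schrödinger operators on closed Riemannian manifolds. arXiv:2407.16866.

[FKU2] A. Feizmohammadi, K. Krupchyk, G. Uhlmann, Fractional Calderón problem with a potential. arXiv:2610.06766.

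[GSU] T. Ghosh, M. Salo, G. Uhlmann, The Calderón problem for the fractional Schrödinger equation. *Anal. PDE* 13 (2020).

[HLOS] T. Helin, M. Lassas, L. Oksanen, T. Saksala, Correlation based passive imaging with a white noise source. *J. Math. Pures Appl.* 116 (2018).

[KKL] A. Katchalov, Y. Kurylev, M. Lassas, *Inverse Boundary Spectral Problems*. Chapman & Hall/CRC, 2001.

[Lu] M. Ludewig, Strong short-time asymptotics and convolution approximation of the heat kernel. *Ann. Global Anal. Geom.* 55 (2019).

[Se] R. T. Seeley, Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.* 10 (1967).

[SW] R. L. Schilling, B. Wu, Exact rate of convergence for the empirical measure of a subordinated process in $p$-Wasserstein distance. arXiv:2509.26188.

[Tat] D. Tataru, Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations* 20 (1995).

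[Tay] M. E. Taylor, *Pseudodifferential Operators*. Princeton University Press, 1981.

[TWZ] D. Trevisan, F.-Y. Wang, J.-X. Zhu, Wasserstein asymptotics for empirical measures of diffusions on four dimensional closed manifolds. arXiv:2410.21981.

[W] F.-Y. Wang, Convergence in Wasserstein distance for empirical measures of non-symmetric subordinated diffusion processes. arXiv:2301.08420.

[WW] F.-Y. Wang, B. Wu, Wasserstein convergence for empirical measures of subordinated diffusions on Riemannian manifolds. *Potential Anal.* 59 (2023).

[WZ] F.-Y. Wang, J.-X. Zhu, Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. *Ann. Inst. Henri Poincaré Probab. Stat.* 59 (2023).
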